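# Limits of $\mathscr H$-Consistency Bounds for Tractable Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\mathscr H$-consistency bound controls the target error of a predictor by two terms: its surrogate estimation error and a minimizability gap. We ask whether some surrogate loss and hypothesis set allow both terms to be made small efficiently. We show that, for a very broad family of hypothesis sets, this fails even on nearly separable data.

Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$ and fix $\epsilon>0$. Suppose that a linear classifier in $\mathbb R^d$ has error at most $k\,d^{-1+\epsilon}$, with an inverse-polynomial margin. We prove that no polynomial-time learner can guarantee error noticeably below $1/2$ by returning either an arbitrary function of $k$ linear projections or a polynomial of degree $k$. This covers neural networks of any depth with $d^{1-2\epsilon}$ first-layer units, and polynomial kernels of degree $d^{1-2\epsilon}$. The same holds for bipartite ranking. Earlier worst-case hardness results for polynomials treated constant degree and constant noise. For $k=d^{o(1)}$, our noise exponent is optimal. The proof does not use the PCP theorem.

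## 1. Introduction

Learning algorithms minimize a surrogate loss over a restricted hypothesis set $\mathscr H$. Bayes-consistency (Zhang, 2004; Bartlett et al., 2006) ignores this restriction. The $\mathscr H$-consistency bounds of Awasthi et al. (2022) take it into account, and Mao, Mohri and Zhong (2025) sharpened them with factors that depend on the predictor and the instance. They obtained faster rates under low noise and new links between classification and ranking.

These bounds contain the minimizability gap of the surrogate, which neither data nor optimization reduces. One can shrink the gap by enlarging $\mathscr H$, for example to a kernel class or a neural network, or by using a non-convex loss. The estimation error may then become hard to reduce. Is there a choice for which both terms are under control, at least when a linear classifier is almost perfect?

We give a negative answer for all the hypothesis sets described in the abstract. No convexity or other property of the loss is assumed. We construct distributions for which it is hard to tell which of two situations holds:

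- One direction predicts the label with polynomially small error.
- Every projection to $d^{1-2\epsilon}$ dimensions is almost independent of the label, and so is the sign of every polynomial of that degree.

The closest earlier result, by Bhattacharyya, Ghoshal and Saket (2018), treats constant noise and constantly many polynomials of constant degree.

Section 3 states the main results. Section 4 gives the tool on which they rest, a gap theorem for approximately sparse vectors in a real subspace, and defines the hard distributions. Section 5 analyzes functions of projections (Section 5.1) and polynomials (Section 5.2). Section 6 treats bipartite ranking. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2. Preliminaries

Examples $(x,y)$ are drawn from a distribution on $\{x\in\mathbb R^d:\|x\|_2\le1\}\times\{-1,+1\}$. We set $\operatorname{sign}(0)=+1$.

**Binary classification.** The error of $h:\mathbb R^d\to\mathbb R$ is $\mathscr E(h)=\mathbb P[\operatorname{sign}h(x)\ne y]$. Its $\rho$-margin error is $\mathbb P[y\,h(x)<\rho]$. For a loss $\ell$, we write $\mathscr E_\ell(h)$ for the expected loss and $\mathscr E^*_\ell(\mathscr H)$ for its infimum over $\mathscr H$. The minimizability gap is
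$$\mathscr M_\ell(\mathscr H)=\mathscr E^*_\ell(\mathscr H)-\mathbb E_x\Big[\inf_{h\in\mathscr H}\mathbb E_{y\mid x}\,\ell(h,x,y)\Big]\ge0 .$$
We omit the subscript for the zero-one loss.

**Bipartite ranking.** Let $x_+$ and $x_-$ be independent draws from the two classes. The ranking error, or one minus the AUC, is
$$\mathscr R(h)=\mathbb P[h(x_+)<h(x_-)]+\tfrac12\,\mathbb P[h(x_+)=h(x_-)].$$

**Hypothesis sets.** Let $\mathscr H_{\rm lin}=\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}$. Let $\mathscr H_k$ consist of all functions of the following three types:

1. $F(Ax)$, where $A\in\mathbb R^{k\times d}$ and $F$ is any measurable function.
2. Polynomials of degree at most $k$.
3. $F(\operatorname{sign}p_1(x),\dots,\operatorname{sign}p_m(x))$, where $F$ is arbitrary and the polynomials satisfy $\sum_j\deg p_j\le k$.

Type 1 includes every network in which at most $k$ units read the input, whatever its depth, activations and weights. Type 2 includes every predictor based on a polynomial kernel of degree $k$.

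**Computation.** A learner reads real inputs to any precision it requests. It returns a predictor that can be evaluated in polynomial time, so that its error can be estimated by sampling. A family of pairs $(\ell,\mathscr H)$, one for each dimension, is *tractable* if some learner has the following guarantee for every distribution and every $\nu>0$. It runs in time $\mathrm{poly}(d,1/\nu)$ and returns $h\in\mathscr H$, and $\mathscr E_\ell(h)-\mathscr E^*_\ell(\mathscr H)\le\nu$ with probability at least $9/10$.

Throughout, $\varphi$ is a 3-CNF formula with $n$ variables and at most $n$ clauses, and $n$ is sufficiently large.

## 3. Limits of $\mathscr H$-consistency bounds

**Background.** The enhanced bounds of Mao et al. (2025) have the form
$$\mathscr E(h)-\mathscr E^*(\mathscr H)+\mathscr M(\mathscr H)\le\Gamma\Big(\gamma(h)\big(\mathscr E_\ell(h)-\mathscr E^*_\ell(\mathscr H)+\mathscr M_\ell(\mathscr H)\big)\Big),\tag{1}$$
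where $\Gamma\ge0$ is concave and $\Gamma(0)=0$. Ordinary $\mathscr H$-consistency bounds correspond to $\gamma\equiv1$. When the surrogate estimation error vanishes, the term $\Gamma(\gamma(h)\mathscr M_\ell(\mathscr H))$ remains.

**Main results.** We first state the reduction.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c\in(0,\epsilon/11]$ and a deterministic algorithm with running time $n^{O(\log n)}$ that does the following. Given $\varphi$, it outputs a dimension $d\ge n$ and, for each $k\in[d]$, a $\mathrm{poly}(d)$-time sampler for a distribution $\mathscr D_k$ with balanced labels. Under $\mathscr D_k$:*

*(a) If $\varphi$ is satisfiable, some $h\in\mathscr H_{\rm lin}$ has $\rho$-margin error at most $\eta$, where*
$$\eta=k\,d^{-1+\epsilon},\qquad \rho=k^{-4}d^{-1-\epsilon}.$$
*In particular, $\mathscr E(h)\le\eta$ and $\mathscr R(h)\le2\eta$.*

*(b) If $\varphi$ is unsatisfiable, every $h\in\mathscr H_k$ satisfies*
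$$\mathscr E(h)\ge\tfrac12-d^{-c},\qquad\mathscr R(h)\ge\tfrac12-d^{-c}.$$

In the next two statements, $k=k(d)$ is computable in polynomial time, and $c,\eta,\rho$ are as in Theorem 1.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. No polynomial-time learner with outputs in $\mathscr H_k$ has the following guarantee for all large $d$: whenever some member of $\mathscr H_{\rm lin}$ has $\rho$-margin error at most $\eta$, the output satisfies $\mathscr E(h)\le\frac12-2d^{-c}$ with probability at least $2/3$. The same holds with $\mathscr R$ in place of $\mathscr E$.*

It follows that, for any tractable surrogate over such a set, the remaining term in (1) can be as large as the error of a fair coin.

**Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. Let $k\le d^{1-2\epsilon}$ and $\mathscr H_{\rm lin}\subseteq\mathscr H\subseteq\mathscr H_k$. Let $(\ell,\mathscr H)$ be tractable and satisfy (1) for all distributions. Suppose that, for a constant $a\ge1$, we have $\gamma\le d^a$ and $\Gamma(t)\le d^at^{1/a}$ on $[0,1]$.*

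*Then for infinitely many $d$ there is a distribution with $\mathscr E^*(\mathscr H)\le k\,d^{-1+\epsilon}$ on which the learner's output satisfies*
$$\Gamma\big(\gamma(h)\,\mathscr M_\ell(\mathscr H)\big)\ge\tfrac12-5d^{-c}$$
*with probability at least $1/5$.*

The proofs are in Appendix D.

## 4. Main tool and hard distributions

For $z\in\mathbb R^d$ and $j\ge0$, let
$$\sigma_j(z)=\min_{|T|\le j}\ \sum_{i\notin T}|z_i|$$
be the $\ell_1$ distance from $z$ to the $j$-sparse vectors.

**Theorem 4.** *For every $c_0>0$ there are $c\in(0,c_0]$ and a deterministic algorithm with running time $n^{O(\log n)}$ that maps $\varphi$ to a rational subspace $V\subseteq\mathbb R^d$. Here $d\ge n$, the number $B=d^c$ is an integer, and:*

*(a) If $\varphi$ is satisfiable, $V$ contains an integer vector $z$ with $z_1=1$ and $\|z\|_1\le B$.*

*(b) If $\varphi$ is unsatisfiable, then*
$$\sigma_{d/B}(z)\ge|z_1|/B\qquad\text{for all }z\in V.\tag{2}$$

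The proof, in Appendix B, checks hash values of an assignment along a binary tree. Its main difficulty is that positive and negative entries of $z$ can cancel. Each node therefore carries a compressed record of its context, which keeps such entries apart.

**The distributions.** Let $\Pi$ be the orthogonal projection onto $V$, and set
$$s=24kB^2,\qquad\tau=\frac1{96\,s^3Bd}.$$
Draw independently a uniform label $y$, uniform indices $i_1,\dots,i_s\in[d]$, and standard Gaussians $g_1,\dots,g_s$. Define
$$\xi=\sum_{j=1}^sg_je_{i_j},\qquad\tilde x_y=\frac{\Pi(\xi+\tau y\,e_1)}{3s}.\tag{3}$$
Let $x=\tilde x_y$ if $\sum_j|g_j|\le2s$, and $x=0$ otherwise. Then $\|x\|_2\le1$. The distribution $\mathscr D_k$ is the law of $(x,y)$. The truncation occurs with probability at most
$$(\mathbb E\,e^{|g_1|})^se^{-2s}\le(2e^{-3/2})^s\le2^{-s}.$$

A sparse $z\in V$ usually avoids the indices $i_j$ and reads the label exactly. It remains to show that, under (2), the noise hides the label from all of $\mathscr H_k$.

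## 5. Classification

### 5.1 Functions of projections

**Theorem 5.** *Assume (2). For every $A\in\mathbb R^{k\times d}$, the laws of $Ax$ given $y=+1$ and given $y=-1$ are within total variation distance $1/B$.*

The proof is in Appendix C.1. It shows that, for most choices of the indices, the matrix $A$ cannot distinguish the shift $\tau e_1$ from a small shift of the Gaussians.

A bound on total variation extends to independent copies. This gives hardness even when a small network makes the problem essentially realizable.

**Corollary 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. For every $\epsilon\in(0,1)$ there is $c'>0$ with the following property. No polynomial-time learner that returns a function of $d^{1-\epsilon}$ linear projections can guarantee error at most $\frac12-d^{-c'}$, even when a majority vote of at most $d^\epsilon$ linear classifiers has error at most $2^{-d^{c'}}$.*

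### 5.2 Polynomials

A polynomial may depend on all $d$ directions. Its gradient also depends on $\xi$, and could be small on exactly the noisy coordinates. We exclude this with a quantitative form of the fact that a nonzero polynomial of degree $r$ vanishes on at most $r$ coordinate hyperplanes.

**Lemma 7.** *Let $R$ be a polynomial of degree at most $r$ on $\mathbb R^m$, with $r\ge1$. Let $g^{(j)}$ be a standard Gaussian vector with its $j$th coordinate set to zero. Then*
$$\sum_{j=1}^m\mathbb P\Big[\,|\partial_jR(g^{(j)})|>3rm^2\,|R(g^{(j)})|\,\Big]\le12r .$$

**Theorem 8.** *Assume (2). Let $\tilde x_{+1}$ and $\tilde x_{-1}$ be defined by (3) with the same $\xi$. Every polynomial $p$ of degree $r\le k$ satisfies*
$$\mathbb P\big[\operatorname{sign}p(\tilde x_{+1})\ne\operatorname{sign}p(\tilde x_{-1})\big]\le\frac r{kB}.$$

The proofs are in Appendices C.2 and C.3. The bound is linear in $r$, which is what allows nearly linear degree.

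## 6. Bipartite ranking

The results of Section 5 hold at every threshold. They therefore control ranking as well as classification.

**Lemma 9.** *Let the labels be balanced. Suppose that $|\mathbb P[h(x_+)\ge t]-\mathbb P[h(x_-)\ge t]|\le\delta$ for all $t$. Then $\mathscr E(h)\ge\frac12-\frac\delta2$ and $\mathscr R(h)\ge\frac12-\delta$.*

The proof is in Appendix D. Corollary 3 also holds for bounds of the form (1) whose target is $\mathscr R$, with best-in-class error at most $2k\,d^{-1+\epsilon}$. This applies to pairwise surrogates and to classification surrogates used for ranking.

## 7. Discussion

**Optimality of the noise level.** On $[-1,1]$ we have
$$1_{u\le0}\le\max\{0,1-u/\rho\}\le(1+1/\rho)\,1_{u<\rho}.$$
Minimizing the hinge loss over $\mathscr H_{\rm lin}$ therefore succeeds when the margin error is a small multiple of $\rho$. Without a margin, the method of Kearns and Li (1993) succeeds when the error is a small multiple of $1/d$. For $k=d^{o(1)}$, Theorem 2 shows that neither exponent can be improved. In the worst case, passing from linear predictors to polynomial kernels or narrow networks yields no polynomial gain in noise tolerance.

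**Range of $k$.** The set $\mathscr H_d$ contains every measurable function, so projections to $d^{1-2\epsilon}$ dimensions are close to the largest proper restriction of this kind. For unrestricted learners, Applebaum et al. (2008) give evidence that standard reductions from NP cannot prove hardness.

**What is not proved.** The reduction takes time $n^{O(\log n)}$, so we do not obtain NP-hardness under polynomial-time reductions. The results do not cover networks wider than $d$, and they leave room for guarantees under assumptions on the marginal distribution. Our distributions are continuous. This is necessary for type 1 hypotheses, since one projection can separate all points of a finite set.

## 8. Conclusion

Under a standard complexity assumption, no tractable surrogate over a subset of $\mathscr H_k$ gives a nontrivial distribution-free guarantee once the best linear error reaches $k\,d^{-1+\epsilon}$. This holds for classification and for ranking. Above that level, the minimizability gap reflects a computational obstacle, which a sharper function $\Gamma$ or factor $\gamma$ cannot remove.

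## Appendix A. Related work

**Surrogates over restricted sets.** Long and Servedio (2013) studied $\mathscr H$-consistency in the realizable case. The general bounds of Awasthi et al. (2022), Mao et al. (2025) and Mohri and Zhong (2026) contain minimizability gaps. Ben-David et al. (2012) showed that convex losses over linear predictors lose a factor of order $1/\rho$ against the margin error. Daniely et al. (2014) extended this to kernel methods, up to logarithmic factors. Those two results are unconditional, but they concern particular families of algorithms. Ours allows non-convex losses and learned features.

**Hardness of learning halfspaces.** Arora et al. (1997) ruled out approximation ratios $2^{\log^{1-\epsilon}n}$ for linear hypotheses. Diakonikolas et al. (2019) ruled out $(1/\rho)^{1/\operatorname{polyloglog}(1/\rho)}$. Guruswami and Raghavendra (2009) and Feldman et al. (2009) proved hardness of weak learning with linear hypotheses. The latter reach noise $2^{-\Omega(\sqrt{\log n})}$ under a quasi-polynomial assumption.

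For polynomial hypotheses, Diakonikolas et al. (2011) proved NP-hardness at degree two, and Bhattacharyya et al. (2018) at every constant degree, both with constant noise. Daniely (2016) and Tiegel (2023) treat unrestricted learners under assumptions on random formulas or lattices, with noise of order $d^{-o(1)}$. Their results and ours are incomparable.

**Sparse vectors.** OpenAI (2026) and Song (2026) obtained polynomial gaps for closest vectors and binary nearest codewords; see also Gao (2026). For related problems over the reals, see Bhattiprolu et al. (2025), Bhattiprolu (2026) and the preprint arXiv:2612.12869. We make no claim of priority on the inapproximability of exact sparsity. We need the quantitative $\ell_1$ statement (2), so we prove it in full.

**Borrowed techniques.**

- Encoding an assignment by sparse tables of code symbols, with no PCP, follows the 2026 reductions just mentioned.
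- The ingredients of (3) are a tiny label shift, sparse noise and projection onto a constraint subspace. They come from the line of work of Diakonikolas et al. (2011) and Bhattacharyya et al. (2018).
- Lemma 11 is a vector-valued form of estimates from sparse recovery (Berinde et al., 2008).
- The proof of Theorem 5 uses the sampling argument of Clarkson (1995).
- The proof of Lemma 7 uses the Gaussian circles of Kane (2011).

## Appendix B. Proof of Theorem 4

### B.1 Expanders

Consider maps $\psi_t:U\to\Sigma$, for $t\in[D]$, where $D$ is a multiple of $8$. Put $P=[D]\times\Sigma$ and $N(u)=\{(t,\psi_t(u)):t\in[D]\}$. The family is *$K$-expanding* if $|N(A)|\ge\frac78D|A|$ for all $A\subseteq U$ with $|A|\le K$. Its matrix $G:\mathbb R^U\to\mathbb R^P$ sends the basis vector $\delta_u$ to the indicator of $N(u)$.

**Lemma 10.** *Fix $\alpha\in(0,1]$. For $2\le K\le2^n$ there is a $K$-expanding family of $\mathbb F_2$-linear maps on $\mathbb F_2^n$, computable in polynomial time, with $|P|\le D^2K^{1+\alpha}$. The degree $D=n^{O(1/\alpha)}$ does not depend on $K$.*

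*Proof.* We use Theorem 3.3 of Guruswami, Umans and Vadhan (2009), which states the following. Identify $\mathbb F_q^n$ with the polynomials of degree less than $n$, and let $E$ be irreducible of degree $n$. For $t\in\mathbb F_q$, let
$$\psi_t(f)=\big((f^{b^i}\bmod E)(t)\big)_{0\le i<m}.$$
Then $|N(A)|\ge(q-(n-1)(b-1)m)|A|$ whenever $|A|\le b^m$.

Take $b$ to be the least power of two with $b^\alpha\ge16n^2$. Take $q$ to be the least power of two with $q\ge8n^2b$, and let $m=\lceil\log_bK\rceil\le n$. The expansion is then at least $7q/8$, and $D=q$. Since $q\le b^{1+\alpha}$ and $b^{m-1}<K$, we get $|P|=q^{m+1}\le q^2K^{1+\alpha}$. The maps are $\mathbb F_2$-linear because $b$ and $q$ are powers of two, as observed by Cheraghchi (2010). ∎

We apply $G$ also to functions $\nu:U\to X$, where $X$ is a vector space with a seminorm. Put
$$\|\nu\|=\sum_u\|\nu(u)\|_X,\qquad \sigma_j(\nu)=\min_{|T|\le j}\sum_{u\notin T}\|\nu(u)\|_X.$$
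Norms of real arrays are entrywise $\ell_1$ norms, and norms of linear maps are $\ell_1$ operator norms. Every scalar matrix $M$ satisfies $\|M\nu\|\le\|M\|\|\nu\|$. We have $\|G\|=D$, and $\sigma_j$ is 1-Lipschitz.

**Lemma 11.** *Let the family be $K$-expanding.*

*(a) If $|A|\le K$, there is a linear map $R_A:\mathbb R^P\to\mathbb R^A$ such that $\|R_A\|\le2/D$ and $R_AG$ is the identity on $\mathbb R^A$.*

*(b) If $\nu$ is supported on at most $K$ points, then $\sigma_j(\nu)\le\frac4D\sigma_j(G\nu)$ for all $j\ge0$.*

*(c) For every $\nu$ and every $j\ge0$, we have $\sigma_j(\nu)\le\sigma_j(G\nu)+5\sigma_K(\nu)$.*

*Proof.* (a) By Hall's theorem, there are disjoint sets $P_u\subseteq N(u)$ of size $3D/4$, for $u\in A$. Let $(R_0f)(u)$ be the average of $f$ on $P_u$, so that $\|R_0\|\le4/(3D)$. On $\mathbb R^A$ we have $R_0G=I+M$. Only $D/4$ elements of $N(u)$ lie outside $P_u$, so $\|M\|\le1/3$. Take $R_A=(I+M)^{-1}R_0$.

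(b) Fix $T\subseteq P$ with $|T|\le j$. Start from $A'=\emptyset$. As long as some $u\in\operatorname{supp}\nu\setminus A'$ has at least $D/4$ neighbors in $T\cup N(A')$, add it to $A'$. Each addition enlarges $T\cup N(A')$ by at most $3D/4$. Hence
$$\tfrac78D|A'|\le|T|+\tfrac34D|A'|,$$
which gives $|A'|\le8j/D\le j$.

Let $\nu'$ be the restriction of $\nu$ to the complement of the final set $A'$. By (a), $\|G\nu'\|\ge\frac D2\|\nu'\|$. At most $\frac D4\|\nu'\|$ of this norm lies on $T\cup N(A')$. Outside that set, $G\nu'=G\nu$. So the norm of $G\nu$ outside $T$ is at least $\frac D4\|\nu'\|\ge\frac D4\sigma_j(\nu)$.

(c) Let $\nu_0$ keep the $K$ largest values of $\nu$. By (b),
$$\sigma_j(\nu)\le\sigma_j(\nu_0)+\sigma_K(\nu)\le\tfrac4D\big(\sigma_j(G\nu)+D\sigma_K(\nu)\big)+\sigma_K(\nu).\qquad∎$$

### B.2 A first gap

**Lemma 12.** *There are $W=n^{O(\log n)}$ and $\beta=n^{-O(1)}\le1$ such that the following holds for every integer $K$ with $8\le K\le2^{\sqrt n}$. In time $\mathrm{poly}(n,K)$, one can compute a rational subspace $V_0\subseteq\mathbb R^{d_0}$, with $d_0\le n^{O(1)}K^{12}$, such that:*

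*(a) If $\varphi$ is satisfiable, $V_0$ contains a nonnegative integer vector $z$ with $z_1=1$ and $\|z\|_1\le W$.*

*(b) If $\varphi$ is unsatisfiable, then $\sigma_K(z)\ge\beta|z_1|$ for all $z\in V_0$.*

*Proof.* **Construction.** Let $G$ come from a $K^2$-expanding family given by Lemma 10 with $\alpha=1$. Then $|P|\le D^2K^4$, so $P\times P$ can be identified with a subset of $\mathbb F_2^n$. Let $H:\mathbb R^{P\times P}\to\mathbb R^P$ be the corresponding restriction of $G$. Define $S:\mathbb R^{P\times P}\to\mathbb R^P$ by
$$S(\delta_{(t,u)}\otimes\delta_{(t',u')})=1_{t=t'}\,\delta_{(t,u+u')}.$$
Then $\|S\|\le1$. By linearity of the maps $\psi_t$,
$$S(G\delta_a\otimes G\delta_b)=G\delta_{a+b}\qquad(a,b\in\mathbb F_2^n).\tag{4}$$

For each clause $C$, build a binary tree of depth at most $\lceil\log_2n\rceil$ in which every internal node has two children. One leaf holds the variables of $C$, and every other variable has its own leaf. For a node $v$, let $A_v\subseteq\mathbb F_2^n$ consist of the assignments to the variables below $v$, extended by zeros. If those variables include the variables of $C$, we keep only the assignments that satisfy $C$. For a node with children $v0$ and $v1$, we have $A_v=A_{v0}+A_{v1}$.

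A vector $z$ consists of:

- the scalar $z_1$ and a vector $f\in\mathbb R^P$;
- an array $Y_v\in\mathbb R^{P\times P}$ for each node of each tree;
- an array $Z_v\in\mathbb R^{P\times P\times P}$ for each internal node.

The first index of each array records the context of the node. In total, $d_0=O(n^2|P|^3)$.

Fix $\omega_0\in P$. The subspace $V_0$ is defined by the following linear constraints, imposed for all $\omega,p\in P$.

1. We have $\sum_{p'}f(p')=Dz_1$, and $Y_v=\delta_{\omega_0}\otimes f$ at every root.
2. At an internal node, $Y_v(\omega,\cdot)=S\,Z_v(\omega,\cdot,\cdot)$.
3. At an internal node, $Y_{v0}(\cdot,p)=H\,Z_v(\cdot,p,\cdot)$ and $Y_{v1}(\cdot,p)=H\,Z_v(\cdot,\cdot,p)$.
4. At a leaf, $Y_v(\omega,\cdot)\in G\,\mathbb R^{A_v}$.

**Proof of (a).** Let $a$ satisfy $\varphi$, and let $a_v\in A_v$ be its restrictions. Set $z_1=1$, $f=G\delta_a$, and
$$Y_v=\mu_v\otimes G\delta_{a_v},\qquad Z_v=\mu_v\otimes G\delta_{a_{v0}}\otimes G\delta_{a_{v1}}.$$
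Here $\mu_v=\delta_{\omega_0}$ at a root, and
$$\mu_{v0}=H(\mu_v\otimes G\delta_{a_{v1}}),\qquad\mu_{v1}=H(\mu_v\otimes G\delta_{a_{v0}}).$$
Constraint 2 follows from (4), and the others hold by definition. The norm of $\mu_v$ is multiplied by $D^2$ at each level, so $\|z\|_1=n^{O(\log n)}$.

**Proof of (b).** Let $z\in V_0$ and $e=\sigma_K(z)$. Every array in $z$ has $\sigma_K\le e$. We claim that each node $v$ of height $j$ has a list $L_v\subseteq A_v$, with $|L_v|\le K$, such that
$$\Delta_v:=\sum_\omega\operatorname{dist}_{\ell_1}\big(Y_v(\omega,\cdot),\,G\,\mathbb R^{L_v}\big)\le300^je.\tag{5}$$
At a leaf, take $L_v=A_v$. At an internal node, let $\Delta=\max(\Delta_{v0},\Delta_{v1})$ and argue in three steps.

*Step 1: undoing the compression.* Give $X=\mathbb R^P$ the seminorm $\operatorname{dist}_{\ell_1}(\cdot,G\mathbb R^{L_{v0}})$. Consider the $X$-valued function $(\omega,p)\mapsto Z_v(\omega,\cdot,p)$. It has $\sigma_K\le e$. By constraint 3, its image under $H$ has norm $\Delta_{v0}$. Lemma 11(c) with $j=0$ therefore bounds its norm by $\Delta+5e$.

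The map $Q_0=GR_{L_{v0}}$ is a projection onto $G\mathbb R^{L_{v0}}$ of norm at most $2$. Applying it to the second index of $Z_v$ gives
$$\|Z_v-Q_0Z_v\|\le3(\Delta+5e).$$
The same bound holds for $Q_1=GR_{L_{v1}}$ applied to the third index. Hence
$$\|Z_v-Q_0Q_1Z_v\|\le e':=9(\Delta+5e).$$

*Step 2: merging the lists.* Each slice $(Q_0Q_1Z_v)(\omega,\cdot,\cdot)$ is a linear combination of tensors $G\delta_a\otimes G\delta_b$, with $a\in L_{v0}$ and $b\in L_{v1}$. View $Y_v$ as the $\ell_1(P)$-valued function $p\mapsto Y_v(\cdot,p)$. By constraint 2 and (4), there is an $\ell_1(P)$-valued function $\nu$, supported on $L_{v0}+L_{v1}$, with $\|Y_v-G\nu\|\le e'$.

*Step 3: shortening the list.* The support of $\nu$ has size at most $K^2$, and $\sigma_K(G\nu)\le e+e'$. The family is $K^2$-expanding, so Lemma 11(b) gives $\sigma_K(\nu)\le\frac4D(e+e')$. Let $L_v$ consist of the at most $K$ points of the support where $\nu$ is largest. Then
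$$\Delta_v\le e'+4(e+e')=45\Delta+229e,$$
which proves (5).

Put $e_*=300^{\lceil\log_2n\rceil}e$. Applying (5) at the roots gives, for each clause $C$, a $K$-sparse vector $\nu_C$ with $\|f-G\nu_C\|\le e_*$. It is supported on assignments that satisfy $C$.

Fix a clause $C_0$. By Lemma 11(a), $\|\nu_C-\nu_{C_0}\|\le4e_*/D$. Every assignment violates some clause $C$, and $\nu_C$ vanishes at that assignment. Thus
$$\|\nu_{C_0}\|\le\sum_C\|\nu_C-\nu_{C_0}\|\le4ne_*/D.$$
Consequently $D|z_1|\le\|f\|\le(4n+1)e_*=n^{O(1)}e$. ∎

### B.3 Amplifying the gap

We take repeated tensor products with $V_0$, compressing after each one.

Choose an integer $J\ge2$ with $c:=17/(J+16)\le c_0$. Let $K=\lceil n^{C\log n}\rceil$, for a sufficiently large constant $C=C(J)$. Take $V_0$ from Lemma 12, so that $d_0\le K^{13}$. Put $L=K^J-1$.

Lemma 10 with $\alpha=1/J$ gives an $L$-expanding family of degree $D'=n^{O(J)}$. Its output set $P'$ has size at most $K^{J+2}$. Identify $P'\times[d_0]$ with a subset of $\mathbb F_2^n$, and let $H':\mathbb R^{P'\times[d_0]}\to\mathbb R^{P'}$ be the resulting matrix.

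A vector $z\in V$ consists of the scalar $z_1$, vectors $f_0,\dots,f_J\in\mathbb R^{P'}$, and matrices $Z_1,\dots,Z_J\in\mathbb R^{P'\times[d_0]}$. The constraints are:

- $f_0=z_1\delta_{\omega_0}$ for a fixed $\omega_0\in P'$;
- row $\omega$ of $Z_j$ belongs to $V_0$ and has first coordinate $f_{j-1}(\omega)$;
- $f_j=H'Z_j$.

We add coordinates constrained to be zero until $d=K^{J+16}$. Then $B=d^c=K^{17}$.

**Satisfiable case.** Let $u\in V_0$ be the vector from Lemma 12(a). Take $z_1=1$ and $Z_j=f_{j-1}\otimes u$. This is an integer solution of norm at most $(2J+2)(D'W)^J$, which is at most $K$ when $C$ is large.

**Unsatisfiable case.** Let $z\in V$, $e=\sigma_L(z)$ and $k_j=K^j-1$. If $k_j$ entries are removed from $Z_j$, at most $k_{j-1}$ rows lose $K$ or more entries. By Lemma 12(b), every other row $\omega$ keeps norm at least $\beta|f_{j-1}(\omega)|$. Together with Lemma 11(c), this gives
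$$\sigma_{k_j}(f_j)\ge\sigma_{k_j}(Z_j)-5e\ge\beta\,\sigma_{k_{j-1}}(f_{j-1})-5e.$$
Since $\sigma_0(f_0)=|z_1|$ and $\sigma_{k_J}(f_J)\le e$, we obtain
$$e\ge\frac{\beta^J|z_1|}{5J+1}\ge\frac{|z_1|}B.$$
Finally, $d/B=K^{J-1}\le L$, so (2) holds. The construction takes time $\mathrm{poly}(d)=n^{O(\log n)}$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5

Let $U\subseteq V$ be the row space of $A\Pi$. If $z_1=0$ for all $z\in U$, then $Ax$ is independent of $y$. Otherwise $U_1=\{z\in U:z_1=1\}$ is an affine space of dimension at most $k-1$. For $i\in[d]$, define the closed convex set
$$C_i=\{z\in U_1:|z_i|\le1/(2Bd)\}.$$
By (2), every $z\in U_1$ lies outside more than $d/B$ of these sets.

Let $\mathcal B$ be the event that $C_{i_1}\cap\dots\cap C_{i_s}\ne\emptyset$. To bound its probability, draw one more uniform index $i_{s+1}$. Call $j\in[s+1]$ *essential* if the other $s$ sets intersect and their common point of least Euclidean norm lies outside $C_{i_j}$.

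At most $k$ indices are essential, by the following case analysis.

- Suppose that the $s+1$ sets have empty intersection. By Helly's theorem, so does a subfamily of at most $k$ sets. No index outside that subfamily is essential.
- Otherwise, let $z^*$ be their common point of least norm. Apply Helly's theorem to the sets together with $\{z\in U_1:\|z\|_2<\|z^*\|_2\}$. It gives at most $k$ of the sets with no common point of smaller norm than $z^*$. Removing any other set leaves the least-norm point unchanged, so its index is not essential.

By symmetry, $s+1$ is essential with probability at most $k/(s+1)$. Given $\mathcal B$, it is essential with probability at least $1/B$. Hence
$$\mathbb P[\mathcal B]\le kB/s=1/(24B).$$

Now fix indices for which $\mathcal B$ fails. Then $|z_1|\le2Bd\,\|(z_{i_j})_{j\le s}\|_2$ for every $z\in U$. So there is $u\in\mathbb R^s$ with
$$\|u\|_2\le2Bd,\qquad z_1=\sum_ju_jz_{i_j}\quad\text{for all }z\in U.$$
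It follows that $A\tilde x_y$ is a fixed linear function of $(g_j)_{j\le s}+\tau yu$. By Pinsker's inequality, these two Gaussian laws are within total variation distance $\tau\|u\|_2\le1/(48s^3)$.

Including the truncation, the total distance is at most
$$\frac1{24B}+\frac1{48s^3}+2^{1-s}\le\frac1B.\qquad∎$$

### C.2 Proof of Lemma 7

Put $\lambda=3rm^2$ and $\kappa=m^{-2}$. Let $g$ and $g'$ be independent standard Gaussian vectors, and define
$$g(\theta)=g\cos\theta+g'\sin\theta,\qquad T(\theta)=R(g(\theta)).$$
Let $\theta_j$ be the angle at which the $j$th coordinate of $g(\theta)$ vanishes with positive derivative. These angles are independent and uniform. Call $j$ *steep* if $|T'(\theta_j)|>\lambda|T(\theta_j)|$.

The angle $\theta_j$ depends only on $(g_j,g'_j)$. By rotation invariance, $g(\theta_j)$ has the law of $g^{(j)}$ and is independent of the velocity $v=\dot g(\theta_j)$. The coordinates of $v$ are independent. For $l\ne j$, the coordinate $v_l$ is standard Gaussian, while $v_j=(g_j^2+g_j'^2)^{1/2}$. At the point $g(\theta_j)$,
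$$T'(\theta_j)=v_j\,\partial_jR+\sum_{l\ne j}v_l\,\partial_lR .$$
Given that point and $v_j$, the sum is symmetric. Also $\mathbb P[v_j\ge1]=e^{-1/2}>1/2$. Therefore $|T'(\theta_j)|\ge|\partial_jR|$ with conditional probability at least $1/4$, and
$$\mathbb P[j\text{ is steep}]\ge\tfrac14\,\mathbb P\big[|\partial_jR(g^{(j)})|>\lambda|R(g^{(j)})|\big].\tag{6}$$

We now count steep indices. There are none if $T\equiv0$. Otherwise write $T(\theta)=e^{-\mathrm ir\theta}Q(e^{\mathrm i\theta})$, where $Q$ is a nonzero polynomial of degree at most $2r$. If $e^{\mathrm i\theta}$ is at distance at least $\kappa$ from every root of $Q$, then
$$|T'(\theta)/T(\theta)|\le r+2r/\kappa\le\lambda.$$
So, for every steep $j$, the point $e^{\mathrm i\theta_j}$ is within $\kappa$ of a root.

Call $j$ *isolated* if no other point $e^{\mathrm i\theta_l}$ is within $2\kappa$ of $e^{\mathrm i\theta_j}$. At most $2r$ isolated indices are steep. Two independent uniform points of the circle are within $2\kappa$ with probability $\frac2\pi\arcsin\kappa\le\kappa$. The expected number of non-isolated indices is thus at most $m^2\kappa=1$.

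The expected number of steep indices is at most $2r+1\le3r$. Summing (6) over $j$ proves the lemma. ∎

### C.3 Proof of Theorem 8

We may assume $r\ge1$. Let $q(u)=p(\Pi u/(3s))$. Its gradient belongs to $V$ at every point.

For a polynomial $f$ on $\mathbb R^d$, write $f[u]$ for the univariate polynomial $t\mapsto f(u+te_1)$. Let $|\cdot|_1$ and $|\cdot|_2$ be the $L^1$ and $L^2$ norms for the uniform probability measure on $[-\tau,\tau]$. Put $\lambda=3r(s+1)^2$, so that $\lambda\le12s^3$. Let $\mathcal A$ be the event that the two signs differ.

**A sign change forces many large derivatives.** On $\mathcal A$, the polynomial $q[\xi]$ is nonconstant and has a zero in $[-\tau,\tau]$. Hence
$$0<|q[\xi]|_2\le2\tau\,|(\partial_1q)[\xi]|_1 .$$
Apply (2) to $\nabla q(\xi+te_1)$ and average over $t$. For every set $I$ of at most $d/B$ indices, we get
$$\sum_{i\notin I}|(\partial_iq)[\xi]|_1\ge|(\partial_1q)[\xi]|_1/B .$$
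Thus more than $d/B$ indices $i$ satisfy
$$|(\partial_iq)[\xi]|_2\ge\frac{|(\partial_1q)[\xi]|_1}{Bd}\ge\frac{|q[\xi]|_2}{2\tau Bd}=48s^3\,|q[\xi]|_2\ge4\lambda\,|q[\xi]|_2.\tag{7}$$

**Passing to a scalar polynomial.** Give the univariate polynomials of degree at most $r$ the Euclidean norm $|\cdot|_2$. Let $\zeta$ be an independent standard Gaussian vector in this space, and set $F(u)=\langle\zeta,q[u]\rangle$. This is a polynomial in $u$ of degree at most $r$.

Given $\xi$, the values $F(\xi)$ and $\partial_iF(\xi)$ are centered Gaussians, with standard deviations $|q[\xi]|_2$ and $|(\partial_iq)[\xi]|_2$. A standard Gaussian $Z$ satisfies $\mathbb P[|Z|\le2]>0.95$ and $\mathbb P[|Z|>\frac12]>0.61$. So (7) implies $|\partial_iF(\xi)|>\lambda|F(\xi)|$ with probability at least $1/2$. For a fresh uniform index $i_{s+1}$, it follows that
$$\mathbb P\big[|\partial_{i_{s+1}}F(\xi)|>\lambda|F(\xi)|\big]\ge\frac{\mathbb P[\mathcal A]}{2B}.\tag{8}$$

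**Large derivatives are rare.** Condition on $\zeta$ and $i_1,\dots,i_{s+1}$. Apply Lemma 7 to
$$R(g_1,\dots,g_{s+1})=F\Big(\sum_{j\le s+1}g_je_{i_j}\Big).$$
The event for $j=s+1$ in that lemma is the event in (8). After averaging over the indices, all $s+1$ events have the same probability. The left side of (8) is therefore at most $12r/(s+1)$. We conclude that
$$\mathbb P[\mathcal A]\le\frac{24rB}s=\frac r{kB}.\qquad∎$$

## Appendix D. Proofs of the main results

**Proof of Lemma 9.** The first claim follows from
$$\mathscr E(h)=\tfrac12-\tfrac12\big(\mathbb P[h(x_+)\ge0]-\mathbb P[h(x_-)\ge0]\big).$$
By taking limits, the hypothesis also holds for the events $\{h>t\}$. Given $h(x_-)=t$, the ranking error is
$$1-\tfrac12\big(\mathbb P[h(x_+)\ge t]+\mathbb P[h(x_+)>t]\big).$$
Replacing $x_+$ by an independent copy of $x_-$ changes this by at most $\delta$. After the replacement, its average is exactly $1/2$. ∎

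**Proof of Theorem 1.** Apply Theorem 4 with $c_0=\epsilon/11$, and define $\mathscr D_k$ as in Section 4. The matrix $\Pi$ is rational and computable in time $\mathrm{poly}(d)$. The Gaussians can be generated to any requested precision.

(a) Take $z$ from Theorem 4(a), and let $w=z/\|z\|_2$. The support of $z$ has at most $B$ elements. The probability that some $i_j$ lies in it, or that truncation occurs, is at most
$$sB/d+2^{-s}\le25kB^3/d\le\eta.$$
Outside this event, since $\Pi z=z$,
$$y\langle w,x\rangle\ge\frac\tau{3sB}=\frac1{288\,s^4B^2d}\ge\frac1{k^4B^{11}d}\ge\rho .$$
The event is independent of $y$. A pair can be misranked only if it occurs for one of the two points, so $\mathscr R\le2\eta$.

(b) We verify the hypothesis of Lemma 9 with $\delta=1/B=d^{-c}$. For type 1, it follows from Theorem 5. For the other types, couple the two classes by using the same $\xi$; when truncation occurs, the two points coincide. For type 2, apply Theorem 8 to $h-t$. For type 3, apply it to each $p_j$ and add the bounds. ∎

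**Proof of Theorem 2.** Suppose that such a learner exists. Given $\varphi$, run it on $\mathscr D_{k(d)}$, stopping at its time bound. Use fresh samples to estimate the error of its output to within $d^{-c}/3$, with confidence $0.99$. Accept if the estimate is at most $\frac12-\frac32d^{-c}$.

By Theorem 1, a satisfiable formula is accepted with probability at least $0.65$, and an unsatisfiable one with probability at most $0.01$. The running time is $\mathrm{poly}(d)=n^{O(\log n)}$, which contradicts the assumption. The argument for $\mathscr R$ is the same. ∎

**Proof of Corollary 3.** Run the learner with $\nu=d^{-a-a(a+c)}$, so that $\Gamma(\gamma(h)\nu)\le d^{-c}$. Consider any distribution that satisfies the margin promise of Theorem 2. It has $\mathscr E^*(\mathscr H)\le\eta\le d^{-\epsilon}\le d^{-c}$.

A nonnegative concave function on $\mathbb R_+$ is nondecreasing and subadditive. With probability at least $9/10$, (1) therefore gives
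$$\mathscr E(h)\le2d^{-c}+\Gamma\big(\gamma(h)\mathscr M_\ell(\mathscr H)\big).$$
If the conclusion failed for all large $d$, we would have $\mathscr E(h)\le\frac12-2d^{-c}$ with probability at least $7/10$, contrary to Theorem 2. For ranking, the term $2d^{-c}$ in the display becomes $3d^{-c}$, and the same contradiction follows. ∎

**Proof of Corollary 6.** Apply Theorem 1 with $\epsilon/4$ and $k=\lfloor d^{1-\epsilon/2}\rfloor$, so that $\eta\le1/16$ for large $d$. Let $m$ be the least odd integer above $d^{c/2}$. Given $y$, draw $m$ independent points $x^{(1)},\dots,x^{(m)}$ from $\mathscr D_k$. Concatenate them and divide by $\sqrt m$. The new dimension $d'=md$ satisfies $d'^{\,1-\epsilon}\le k$ and $m\le d'^{\,\epsilon}$.

If $\varphi$ is satisfiable, apply the linear classifier to each block. The majority vote has error at most $2^m\eta^{m/2}\le2^{-m}$.

If $\varphi$ is unsatisfiable, write a matrix with at most $k$ rows in blocks $(A_1,\dots,A_m)$. The projection is a function of $(A_jx^{(j)})_{j\le m}$. By Theorem 5 and conditional independence, its two conditional laws are within total variation distance $md^{-c}=O(d^{-c/2})$.

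The argument of Theorem 2 now applies in dimension $d'$, with $c'=c/4$. ∎
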